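# Group Positivity and a Sharp Threshold for Causal Estimation under Bipartite Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a causal effect can be estimated consistently, by any estimator, in a bipartite experiment with bounded but otherwise unrestricted potential outcomes. Say that *group positivity* holds if every group containing a fixed share of the outcome units has, with probability tending to one, a member whose intervention units are all treated. This is clearly necessary for learning the average outcome under universal treatment. We prove that under Bernoulli randomization it is also sufficient, on every sequence of bipartite graphs and at every treatment probability with at most one exception. The all-or-none and status quo effects therefore have a sharp threshold for consistent estimation, which is the same under complete randomization. When each intervention unit reaches a vanishing share of the outcome units, we also identify the limiting minimax error, including its constant, as the deficit of a matching problem. These results follow from a finite-sample bound for arbitrary stochastic interventions, and one polynomial-time estimator attains them. Under a growth condition on the degrees, we obtain a similar threshold for the effect of treating $K$ additional units. Inverse probability weighting can fail far above the threshold, and group positivity is not sufficient under general dependent designs.

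## 1 Introduction

Many experiments assign treatment in one population and measure outcomes in another. A bipartite graph records which *intervention* units can affect which *outcome* units (Zigler and Papadogeorgou, 2021). Examples include the following.

- **Air pollution:** scrubbers are installed at power plants, and health is measured in ZIP codes downwind of many plants (Zigler et al., 2025).
- **Transportation:** rail lines are completed, and employment is measured in prefectures served by several lines (Borusyak and Hull, 2023).
- **Marketplaces:** listings are discounted, and purchases are recorded for customers who browse overlapping sets of listings (Bajari et al., 2023).

Papadogeorgou, Song, Imbens and Mealli (2025) give a design-based framework for such studies that needs no exposure mapping. They prove that inverse probability weighting (IPW) is consistent under a positivity condition on single outcome units and a correlation condition on pairs. They note that these conditions and those of Lu et al. (2025) are not nested. For their new estimand, the effect of treating $K$ additional units, they establish unbiasedness only. When such sufficient conditions fail, the analyst cannot tell whether the estimator is inadequate or the experiment is uninformative.

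This paper gives a condition that separates the two cases. It is a form of positivity, imposed on groups of outcome units. Our main result, Theorem 1, shows that under independent assignment the minimax mean squared error $R$ satisfies

$$\max\{\Delta_0,\ \tfrac12\sqrt b\,\sigma\}\ \le\ \sqrt R\ \le\ \Delta_\varepsilon+\Lambda\sigma^{c}.$$

Here the treatment probabilities lie in $[b,1-b]$, and $\sigma$ is the largest share of outcome units linked to one intervention unit. The deficit $\Delta_0$ is the most by which a group's share of the estimand exceeds its chance of being observed at all. The deficit $\Delta_\varepsilon$ is the same quantity after a random fraction $\varepsilon$ of the intervention units is set aside. The constants $\Lambda,c>0$ depend only on $b$ and $\varepsilon$. They do not depend on the population sizes, the degrees or the pattern of overlap.

Theorem 2 turns this bound into a sharp threshold for the all-or-none and status quo effects on arbitrary graphs. Theorem 3 gives a threshold for the $+K$ effect.

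### 1.1 Related work on consistency and minimax risk under interference

Sufficient conditions for particular estimators are given by Aronow and Samii (2017), Lu et al. (2025), Papadogeorgou et al. (2025) and Loomba and Eckles (2026), and by Harshaw et al. (2023) under a linear response. Kandiros, Harshaw and Sävje (2026) bound the minimax risk when the design is also optimized. We take the design as given.

The closest work is Karwa and Airoldi (2026). They bound the minimax risk of a fixed design from below by the probabilities that sets of potential outcomes are jointly missing. They also give conditions under which IPW is rate optimal. Our lower bound is the one-set case of theirs. Our contribution is the converse: under independent assignment, and up to the perturbation $\varepsilon$, joint missingness is the only obstacle to consistency on any graph.

Chen, Valiant and Valiant (2020) compute near-optimal linear estimators for an arbitrary sampling design by semidefinite programming. Brown-Cohen (2021) gives faster algorithms and a combinatorial lower bound. Our estimator is a version of theirs, and what is new is the bound on its risk. Chen et al. ask for interpretable properties of a design that imply vanishing error. We answer this for the samples of fully treated units that Bernoulli bipartite experiments produce.

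The proof uses a Hall-type coupling (Strassen, 1965) and hypercontractivity, the standard tool for sharp thresholds of monotone events (Kahn, Kalai and Linial, 1988; Friedgut and Kalai, 1996; O'Donnell, 2014). Those threshold theorems concern whether an event occurs. Here we must show that a sample which merely meets every large group can be reweighted to represent the population. We do so by analytic continuation, a device that Moitra and Saks (2013) used for a different problem with erased data.

## 2 Setup

### 2.1 Two populations and potential outcomes

There are $N$ intervention units and $M$ outcome units, linked by a known bipartite graph. Outcome unit $m$ has a nonempty *intervention set* $\mathcal N_m$. Intervention unit $n$ has *outcome set* $\mathcal M_n=\{m:n\in\mathcal N_m\}$. We write

$$\sigma_n=|\mathcal M_n|/M,\qquad \sigma=\max_n\sigma_n .$$

**Assumption 1** (Bipartite SUTVA and bounded outcomes). The potential outcome $Y_m(w)$ depends on $w\in\{0,1\}^N$ only through $w_{\mathcal N_m}$, and $|Y_m(w)|\le1$.

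Potential outcomes are fixed. We observe the random assignment $W$ and all the outcomes $Y_m(W)$.

### 2.2 Designs

In an *independent design*, the $W_n$ are independent with $P(W_n=1)=p_n$. The *Bernoulli$(p)$ design* has $p_n=p$ for all $n$. Independent cluster randomization is covered by regarding each cluster as one intervention unit. A *completely randomized design* treats a uniformly chosen set of $N^t$ units.

Limits refer to an arbitrary sequence of graphs with $N\to\infty$. We suppress the index of the sequence.

## 3 Estimands

### 3.1 All-or-none, status quo, stochastic and $+K$ effects

We use the estimands of Papadogeorgou et al. (2025). Let $\overline Y(w)=M^{-1}\sum_mY_m(w)$. The all-or-none and status quo effects are

$$\tau^{\rm aon}=\overline Y(\mathbf 1)-\overline Y(\mathbf 0),\qquad \tau_0^{\rm sq}=\overline Y(\mathbf 1)-\overline Y(W),\qquad \tau_1^{\rm sq}=\overline Y(W)-\overline Y(\mathbf 0).$$

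The $+K$ effect is $\tau^{+K}=\overline Y^{+K}-\overline Y(W)$, where $\overline Y^{+K}$ averages $\overline Y$ over all ways of switching $K$ of the realized controls to treatment.

A stochastic intervention $h$ specifies a distribution $h_m$ on $\{0,1\}^{\mathcal N_m}$ for each $m$. These distributions need not come from a common policy. A *cell* is a pair $j=(m,w)$ with $h_m(w)>0$, and $\mathcal J$ is the set of cells. Put $\mathcal N_j=\mathcal N_m$, $y_j=Y_m(w)$ and $\mu(j)=h_m(w)/M$. Then $\mu$ is a probability distribution, and the average outcome under $h$ is

$$\overline Y_h=\sum_{j\in\mathcal J}\mu(j)y_j .$$

For $\overline Y(\mathbf 1)$, the cells correspond to the outcome units and $\mu$ is uniform.

**Definition 1** (Estimability). The minimax risk $R$ of an estimand is the infimum, over all estimators, of the largest mean squared error allowed by Assumption 1. The estimand is *estimable* if $R\to0$.

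### 3.2 Positivity for groups

We allow an entry of the assignment to be replaced by a blank, written $*$. For $x\in\{0,1,*\}^N$, the observed cells are

$$O(x)=\{(m,w)\in\mathcal J:\ x_{\mathcal N_m}=w\}.$$

Thus a blank removes every outcome unit linked to it. Let $W^\varepsilon$ be obtained from $W$ by blanking each entry independently with probability $\varepsilon$. Blanking is a device for the analysis and is not part of the experiment.

**Definition 2** (Group positivity and the positivity deficit). For $\varepsilon\in[0,1)$, let

$$\Gamma_\varepsilon=\max_{F\subseteq\mathcal J}\ \mu(F)^2\,P\{F\cap O(W^\varepsilon)=\emptyset\},\qquad 
\Delta_\varepsilon=\max_{F\subseteq\mathcal J}\ \big[\mu(F)-P\{F\cap O(W^\varepsilon)\ne\emptyset\}\big].$$

*Group positivity* holds if $\Gamma_0\to0$. We call $\Delta_\varepsilon$ the *positivity deficit*.

Group positivity asks for just one observation from each group of non-vanishing weight. The deficit is at least the weight of the cells with zero propensity, but it can be close to one when all propensities are positive.

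**Special Case 1** (Symmetric graphs). Consider $\overline Y(\mathbf 1)$ under a Bernoulli design, and suppose that the automorphisms of the graph act transitively on the outcome units. Draw a unit uniformly from $O(W)$ when this set is nonempty. By symmetry it falls in $F$ with probability $\mu(F)P\{O(W)\neq\emptyset\}$. Hence $\Delta_0=P\{O(W)=\emptyset\}$.

**Remark 1** (Computing the deficit). The deficit is one minus the value of a maximum flow from cells to assignments, as shown in Lemma S.1. It can be approximated by solving the flow problem for $L$ simulated assignments. By Hoeffding's inequality and a union bound over $F$, the error exceeds $\eta$ with probability at most $2^{|\mathcal J|+1}e^{-2L\eta^2}$.

## 4 Estimation

All proofs are in the supplementary material.

### 4.1 An estimator for general designs

Attach to each cell a vector $v_j$ of norm at most one in a Euclidean space. Let $\bar v=\sum_j\mu(j)v_j$ and $V(x)=\operatorname{span}\{v_j:j\in O(x)\}$. Define

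$$\Phi=\sup_{(v_j)}\ \mathbb E\big[\operatorname{dist}\{\bar v,V(W)\}^2\big].$$

This is the semidefinite value of Chen et al. (2020), in geometric form. The following estimator attains it by projected gradient steps (Zinkevich, 2003; Brown-Cohen, 2021).

Fix a tolerance $\gamma\in(0,1)$. Let $L=\lceil4|\mathcal J|^2/\gamma^4\rceil$ and $\Sigma_1=0$. For $\ell=1,\dots,L$:

1. Let $a_\ell(w)$ minimize $(a-\mu)^\top(\Sigma_\ell+\gamma I)(a-\mu)$ over $a\in\mathbb R^{\mathcal J}$ supported on $O(w)$.
2. Simulate a fresh assignment $\widetilde W_\ell$ from the design, and set $e_\ell=a_\ell(\widetilde W_\ell)-\mu$.
3. Let $\Sigma_{\ell+1}$ be the Frobenius projection of $\Sigma_\ell+\frac14\gamma^3e_\ell e_\ell^\top$ onto the positive semidefinite matrices with diagonal entries at most one.

The estimator is $\widehat Y=L^{-1}\sum_\ell a_\ell(W)^\top y$. It uses only observed outcomes, and its weights may be negative. It requires polynomially many ridge regressions and semidefinite projections in $|\mathcal J|$ and $1/\gamma$. For $\overline Y(\mathbf 1)$ and $\overline Y(\mathbf 0)$ we have $|\mathcal J|=M$.

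**Proposition 1.** *Under any design, $\mathbb E(\widehat Y-\overline Y_h)^2\le\Phi+2\gamma$. Moreover, $\Gamma_0\le R\le\Phi$, and $\Delta_\varepsilon^2\le\Gamma_\varepsilon$ for every $\varepsilon\in[0,1)$.*

### 4.2 Estimation under stochastic interventions

The next theorem is our main result.

**Theorem 1** (Positivity controls the minimax risk). *For every $b\in(0,1/2]$ and $\varepsilon\in(0,1)$ there are $\Lambda,c>0$ such that the following holds. For every bipartite graph, every stochastic intervention $h$, and every independent design with all $p_n\in[b,1-b]$, the minimax risk of $\overline Y_h$ satisfies*

$$\max\{\Delta_0,\ \tfrac12\sqrt b\,\sigma\}\ \le\ \sqrt{\Gamma_0}\ \le\ \sqrt R\ \le\ \sqrt\Phi\ \le\ \Delta_\varepsilon+\Lambda\sigma^c .$$

*In particular, $\overline Y_h$ is estimable only if $\Gamma_0\to0$, and it is estimable if $\Gamma_\varepsilon\to0$ for some fixed $\varepsilon>0$.*

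A small deficit allows us to select one observed cell whose marginal distribution is close to $\mu$. This controls the bias, but it says nothing about the variance. The substance of the theorem is that the variance can then be removed, provided only that $\sigma$ is small. No condition on pairs of outcome units is needed.

### 4.3 Estimation of all-or-none and status quo effects

For $\overline Y(\mathbf 1)$, blanking has the same effect as lowering the treatment probability from $p$ to $(1-\varepsilon)p$. The two sides of Theorem 1 therefore meet. Let $\Delta(p)$ and $R(p)$ denote the deficit $\Delta_0$ and the minimax risk of $\overline Y(\mathbf 1)$ under the Bernoulli$(p)$ design. Define

$$p^*=\inf\{p\in(0,1):\ \text{group positivity holds for }\overline Y(\mathbf 1)\text{ under the Bernoulli}(p)\text{ design}\},$$

with $\inf\emptyset=1$.

**Theorem 2** (Sharp threshold). *Consider any sequence of bipartite graphs and a fixed $p\in(0,1)$.*

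*(a) Under the Bernoulli$(p)$ design, $\overline Y(\mathbf 1)$ and $\tau_0^{\rm sq}$ are estimable if $p>p^*$ and are not estimable if $p<p^*$. Thus, for every $p\ne p^*$, they are estimable if and only if group positivity holds. The same statements hold for $\overline Y(\mathbf 0)$ and $\tau_1^{\rm sq}$ with $1-p$ in place of $p$.*

*(b) The effect $\tau^{\rm aon}$ is estimable if $\min(p,1-p)>p^*$ and is not estimable if $\min(p,1-p)<p^*$.*

*(c) The same thresholds apply under complete randomization with $N^t/N\to p$.*

*(d) If $\sigma\not\to0$, then $p^*=1$. If $\sigma\to0$, then $p^*=\inf\{p:\Delta(p)\to0\}$ and*

$$\int_0^1\Big|\sqrt{R(p)}-\Delta(p)\Big|\,dp\ \longrightarrow\ 0 .$$

*In the estimable cases listed in (a)–(c), the estimator of Section 4.1 with $\gamma\to0$ is consistent.*

Part (b) has a consequence for design. Unless $p^*=1/2$, the balanced design permits consistent estimation of $\tau^{\rm aon}$ whenever any fixed treatment probability does.

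Part (d) also describes experiments in which consistency fails. If $\sigma\to0$, then outside a vanishing set of values of $p$, the smallest attainable root mean squared error is the positivity deficit up to $o(1)$.

**Special Case 2** (Symmetric graphs, continued). Suppose that $\sigma\to0$ in Special Case 1. Then the threshold for learning the population average equals the threshold for seeing a single fully treated outcome unit, however the intervention sets overlap. For disjoint intervention sets of size $d\sim\kappa\log M$, we have $\Delta(p)=(1-p^d)^M$ and $p^*=e^{-1/\kappa}$.

**Remark 2** (Comparison with earlier conditions). Lu et al. (2025) assume bounded intervention sets and $\sigma\to0$. Theorem 1 shows that the second assumption is necessary. Corollary 1 of Papadogeorgou et al. (2025) assumes intervention sets of size $o(\log M)$ and restricts their overlap. Neither set of conditions involves $p$, so both apply only to sequences with $p^*=0$.

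### 4.4 Estimation of the $+K$ estimand

We next ask how far beyond the realized assignment one can learn. Fix $p\in(0,1)$. For $q\in[p,1]$, consider the intervention that treats units independently with probability $q$. Let $\Delta(p,q)$ be its deficit $\Delta_0$ under the Bernoulli$(p)$ design. Then $\Delta(p,p)=0$, and we define

$$q^*=\sup\{q\in[p,1]:\ \Delta(p,q)\to0\}.$$

**Theorem 3** (Threshold for additional treated units). *Let $d=\max_m|\mathcal N_m|$, and suppose that $d\sigma^a\to0$ for every $a>0$. Consider complete randomization with $N^t=\lfloor pN\rfloor$. Let $K=\lfloor qN\rfloor-N^t$ for a fixed $q\in(p,1]$. Then $\tau^{+K}$ is estimable if $q<q^*$ and is not estimable if $q>q^*$.*

The growth condition holds, for example, if $d=N^{o(1)}$ and $\sigma\le N^{-\kappa}$ for some $\kappa>0$.

## 5 Two illustrations

The first illustration shows that IPW can fail at nearly every treatment probability at which the effect is estimable.

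**Proposition 2.** *Let $\alpha=1/k$ for an integer $k\ge3$. There are graphs with $p^*\le\alpha$, and potential outcomes with $\tau^{\rm aon}=1/2$, for which the following holds. Under every Bernoulli design with $p\in(\alpha,1-\alpha)$, the IPW estimator of $\tau^{\rm aon}$ and its Hájek normalization both converge in probability to $0$.*

The second shows that Theorem 1 relies on the structure of the design. Under general dependence, meeting every large group does not suffice, even without interference.

**Proposition 3.** *There is a sequence of dependent designs on the graphs $\mathcal N_m=\{m\}$ for which $\overline Y(\mathbf 1)$ is not estimable, although $\sigma\to0$ and $\Gamma_\varepsilon\to0$ for every $\varepsilon\in[0,1)$.*

## 6 Discussion and directions for future research

Under Bernoulli and complete randomization, positivity for groups determines the threshold at which the all-or-none and status quo effects can be learned. The two relevant quantities, the deficit and $\sigma$, can be computed from the graph and the design before any outcome is collected.

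Several questions remain open. Theorem 2 does not give sufficiency at $p=p^*$, and our constants are not uniform as $p$ approaches zero or one. The exponent $c$ produced by the proof is small, so Theorem 1 does not give sharp rates. For stochastic interventions on very large intervention sets, $\Delta_\varepsilon$ can be much larger than $\Delta_0$. Theorem 3 closes this gap for the $+K$ effect only under its growth condition. Finally, we do not know whether nonnegative weights always suffice above the threshold.

---

# Supplementary material

## A Proofs of theoretical results

### A.1 The estimator and the lower bounds

**Proof of Proposition 1.** Comparing with $a=0$ gives $\gamma\|e_\ell\|^2\le\mu^\top(\Sigma_\ell+\gamma I)\mu\le2$. The matrix $yy^\top$ belongs to the convex set onto which we project. With $\eta=\gamma^3/4$, it follows that

$$\|\Sigma_{\ell+1}-yy^\top\|_F^2\le\|\Sigma_\ell-yy^\top\|_F^2-2\eta\{(e_\ell^\top y)^2-e_\ell^\top\Sigma_\ell e_\ell\}+4\eta^2/\gamma^2 .$$

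Summing over $\ell$ gives

$$\frac1L\sum_\ell\{(e_\ell^\top y)^2-e_\ell^\top\Sigma_\ell e_\ell\}\le\frac{|\mathcal J|^2}{2\eta L}+\frac{2\eta}{\gamma^2}\le\gamma .$$

The matrix $(\Sigma_\ell+\gamma I)/(1+\gamma)$ is the Gram matrix of vectors of norm at most one, and it is independent of $\widetilde W_\ell$. Hence $\mathbb E\,e_\ell^\top\Sigma_\ell e_\ell\le(1+\gamma)\Phi\le\Phi+\gamma$. The pairs $(\Sigma_\ell,W)$ and $(\Sigma_\ell,\widetilde W_\ell)$ have the same law, so Jensen's inequality gives

$$\mathbb E(\widehat Y-\overline Y_h)^2\le L^{-1}\sum_\ell\mathbb E(e_\ell^\top y)^2\le\Phi+2\gamma.$$

Averaging over the simulations does not increase the risk. Letting $\gamma\to0$ gives $R\le\Phi$.

Now fix $F$ and let $\pi_F=P\{F\cap O(W)=\emptyset\}$. Set the outcomes of the cells in $F$ all to $+1$ or all to $-1$, with equal probability, and set all other potential outcomes to zero. The estimand is $\pm\mu(F)$, and the data do not depend on the sign when $F$ is missed. Thus $R\ge\mu(F)^2\pi_F$, which gives $R\ge\Gamma_0$.

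Finally, $\mu(F)-(1-\pi_F)\le\mu(F)\pi_F\le\mu(F)\sqrt{\pi_F}$. The same inequality holds with $W^\varepsilon$ in place of $W$, so $\Delta_\varepsilon^2\le\Gamma_\varepsilon$. ∎

**Proof of Theorem 1, except for the upper bound on $\Phi$.** Fix $n$. For $a\in\{0,1\}$, let $F_a$ consist of the cells $(m,w)$ with $n\in\mathcal N_m$ and $w_n=a$. Then $\mu(F_0)+\mu(F_1)=\sigma_n$, and each $F_a$ is missed with probability at least $b$. Hence $\Gamma_0\ge b\sigma^2/4$. The other inequalities up to $\sqrt\Phi$ are in Proposition 1. The last sentence of the theorem follows from the displayed bounds, because $\Delta_\varepsilon^2\le\Gamma_\varepsilon$ and $\Gamma_0\le\Gamma_\varepsilon$. ∎

### A.2 A coupling of cells and assignments

Add a dummy cell $\partial$, with $\mathcal N_\partial=\emptyset$.

**Lemma S.1.** *Let $Z$ be a random element of $\{0,1,*\}^N$, and let $\Delta=\max_F[\mu(F)-P\{F\cap O(Z)\ne\emptyset\}]$.*

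*(a) There is a random $J\in O(Z)\cup\{\partial\}$ with $P(J=\partial)=\Delta$ and $P(J=j)\le\mu(j)$ for all $j\in\mathcal J$. In particular, $P(n\in\mathcal N_J)\le\sigma_n$.*

*(b) If $Z$ has independent entries, then $J$ can be chosen with the following further property. For every $n$ and every mean-zero $\psi=\psi(Z_n)$ with $|\psi|\le\beta$,*

$$\mathbb E\Big[\,\big|\mathbb E[\psi\mid J,Z_{-n}]\big|\ \Big|\ Z_{-n}\Big]\le2\beta\,c_n,\qquad\text{where } c_n=P(n\in\mathcal N_J\mid Z_{-n}).$$

*Proof.* (a) Join a source to each cell $j$ with capacity $\mu(j)$. Join $j$ to each $z$ with $j\in O(z)$, with infinite capacity. Join each $z$ to a sink with capacity $P(Z=z)$. The minimum cut is

$$\min_F\big[1-\mu(F)+P\{F\cap O(Z)\neq\emptyset\}\big]=1-\Delta.$$

Use a maximum flow as the joint probabilities of $(J,Z)$, and assign the unused mass of each $z$ to $\partial$.

(b) Among the joint laws with these two marginals and with $J\in O(Z)\cup\{\partial\}$, take one of maximum entropy. Fix $n$ and $z_{-n}$. Consider the table of probabilities $P(J=j,Z_n=a,Z_{-n}=z_{-n})$, with rows restricted to those $j$ for which $n\notin\mathcal N_j$. Whether such a cell is observed does not depend on $a$. We may therefore replace the table by the product table with the same row and column sums. This strictly increases the entropy unless the table already has product form.

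Hence $J$ and $Z_n$ are independent given $Z_{-n}$ and the event $n\notin\mathcal N_J$. On that event, $\mathbb E[\psi\mid J,Z_{-n}]$ equals a function $\xi(Z_{-n})$. Since $\mathbb E[\psi\mid Z_{-n}]=0$, we have $(1-c_n)|\xi|\le\beta c_n$. The complementary event contributes at most $\beta c_n$. ∎

### A.3 The upper bound in Theorem 1

Fix the vectors $v_j$. Let $u^0(W)$ be the component of $\bar v$ orthogonal to $V(W)$, and put

$$s^2=\mathbb E\|u^0\|^2=\langle\mathbb Eu^0,\bar v\rangle .$$

We must show that $s\le\Delta_\varepsilon+\Lambda\sigma^c$, and we may assume $s>0$. Below, $\Lambda\geq 1$ denotes a constant that depends only on $(b,\varepsilon)$ and may change between lines. Norms of random quantities are $L^2$ norms.

The plan is to construct two functions $u$ and $f$ that are orthogonal at every point, and to show that their *means* are nearly orthogonal. Steps 2–4 show that a certain analytic function has small Taylor coefficients at $0$. Step 5 shows that its value at $1$ is close to the inner product of the means.

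**Step 1. Two orthogonal functions.** Let $\rho=(1-\varepsilon)^{1/4}$. Obtain $X$ from $W$, and then $Z$ from $X$, by keeping each entry with probability $\rho^2$ and blanking it otherwise. Then $Z$ has the law of $W^\varepsilon$, and $V(Z)\subseteq V(X)\subseteq V(W)$.

Take $J$ from Lemma S.1, conditionally independent of $(X,W)$ given $Z$, and set $v_\partial=0$. Define

$$u(X)=s^{-1}\,\mathbb E[u^0(W)\mid X],\qquad f(X)=\mathbb E[v_J\mid X].$$

For every $x\in\{0,1,*\}^N$,

$$u(x)\perp V(x),\qquad f(x)\in V(x).\tag{S.1}$$

We have $\|\mathbb Eu\|\le1$. Also $\bar v-\mathbb Ef=\sum_j\{\mu(j)-P(J=j)\}v_j$ has norm at most $\Delta_\varepsilon$. Hence

$$s=\langle\mathbb Eu,\bar v\rangle\le\Delta_\varepsilon+\langle\mathbb Eu,\mathbb Ef\rangle.\tag{S.2}$$

Let $\chi_n(w)=(w-p_n)/\sqrt{p_n(1-p_n)}$ for $w\in\{0,1\}$, and let $\chi_n(*)=0$. Put

$$\varphi_n=\chi_n(X_n)/\rho,\qquad \psi_n=\chi_n(Z_n)/\rho^2.$$

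Both have mean zero and variance one, and $|\psi_n|\le\beta:=\{b(1-\varepsilon)\}^{-1/2}$. They satisfy

$$\mathbb E[\chi_n(W_n)\mid X_n]=\rho\varphi_n,\qquad \mathbb E[\varphi_n\mid Z_n]=\rho\psi_n.$$

A set or tuple used as a subscript of $\varphi$ or $\psi$ denotes the corresponding product. Expanding $u^0$ in products of the $\chi_n(W_n)$ shows that $u$ is a linear combination of the $\varphi_S$.

For a function $g$ of $X$, write $g=\sum_Sg_S$ for its Hoeffding decomposition. The components are orthogonal, $g_S$ depends only on $X_S$, and $g_S$ has mean zero in each coordinate of $S$. Let $g^{[k]}=\sum_{|S|=k}g_S$. Then

$$\|u^{[k]}\|\le\rho^k,\qquad\|f^{[k]}\|\le\rho^k.\tag{S.3}$$

The first bound follows from the expansion of $u^0$. For the second, any function $g$ of one coordinate satisfies

$$\operatorname{Var}\mathbb E[g(Z_n)\mid X_n]=\rho^4\operatorname{Var}g(X_n)\le\rho^2\operatorname{Var}g(Z_n),$$

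by the law of total variance. So conditioning on $X$ contracts a degree-$k$ component of a function of $Z$ by at least $\rho^k$. Apply this to $\mathbb E[v_J\mid Z]$, which has norm at most one.

Let $H_k$ be the Euclidean space of arrays indexed by tuples $\mathbf n=(n_1,\dots,n_k)$ of intervention units, so that $H_k=(\mathbb R^N)^{\otimes k}$. Define symmetric arrays with vector entries by

$$u_k(\mathbf n)=\mathbb E[u\varphi_{\mathbf n}]/\sqrt{k!},\qquad f_k(\mathbf n)=\mathbb E[f\varphi_{\mathbf n}]/\sqrt{k!}$$

when the indices are distinct, and by zero otherwise. Then $u_0=\mathbb Eu$, $f_0=\mathbb Ef$, and $\|u_k\|,\|f_k\|\le\rho^k$. Since $u$ lies in the span of the $\varphi_S$, (S.1) gives

$$\sum_k\langle u_k,f_k\rangle=\mathbb E\langle u,f\rangle=0.\tag{S.4}$$

A linear map on $H_k$ acts on arrays with vector entries componentwise, with the same operator norm. Let $\Pi_{i,n}$ be the projection that keeps the entries with $n_i=n$. Call a linear map $C$ with domain $H_k$ *$\lambda$-diffuse* if $\|C\Pi_{i,n}\|\le\lambda$ for all positions $i$ and all units $n$.

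**Step 2. Further approximate orthogonality relations.** We claim that for $r\ge1$ and every self-adjoint $\lambda$-diffuse operator $C$ on $H_r$,

$$\Big|\sum_{k\ge r}\binom kr\langle u_k,(C\otimes I)f_k\rangle\Big|\le\Lambda^r\lambda.\tag{S.5}$$

Let $\mathbb E_n$ integrate out $X_n$, and let $X^{n\to*}$ be $X$ with entry $n$ blanked. Define

$$D_ng=\mathbb E_n[\varphi_ng],\qquad D_n^+g=\frac{1\{X_n=*\}}{1-\rho^2}\,D_ng,\qquad D_n^-g=\varphi_n\{g(X)-g(X^{n\to*})\}.$$

These operators act only on coordinate $n$, so they commute for different $n$. They have norm at most $\Lambda$, and they vanish on functions that do not depend on $X_n$. They also satisfy

$$\mathbb E_n(D_n^\pm-D_n)=0.\tag{S.6}$$

Let $\nabla^rg$ be the random array with entries $D_{n_1}\cdots D_{n_r}g$ for distinct indices, and zero otherwise. Define $\nabla_+^rg$ and $\nabla_-^rg$ in the same way from $D^+$ and $D^-$.

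An entry of $\nabla_+^ru(x)$ is a linear combination of values $u(x')$, where $x'$ differs from $x$ only at blanks of $x$. Then $V(x)\subseteq V(x')$, so the entry is orthogonal to $V(x)$. An entry of $\nabla^r_-f(x)$ is a linear combination of values $f(x'')$, where $x''$ is obtained from $x$ by adding blanks. It therefore lies in $V(x)$. Consequently,

$$\langle\nabla_+^ru,\ C\nabla_-^rf\rangle=0\quad\text{at every }x.\tag{S.7}$$

We now compare $\nabla^r_\pm$ with $\nabla^r$. Suppose first that $g=g^{[k]}$. Form an array $G$ as above, using in each position any one of $D$, $D^\pm$ or $D^\pm-D$. Entry $\mathbf n$ involves only those components $g_S$ for which $S$ contains $n_1,\dots,n_r$. Hence $G$ has Hoeffding degree at most $k$, and

$$\|G\|^2\le\Lambda^{2r}\,r!\binom kr\|g\|^2.\tag{S.8}$$

Suppose that position $i$ uses $D^\pm-D$. By (S.6), the Hoeffding components of $G$ satisfy $\Pi_{i,n}G_S=0$ for $n\notin S$. Therefore

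$$\|CG_S\|\le\lambda\sum_{n\in S}\|\Pi_{i,n}G_S\|\le\lambda\sqrt k\,\|G_S\|.$$

The $CG_S$ are orthogonal, so $\|CG\|\le\lambda\sqrt k\,\|G\|$. By telescoping, $(\nabla_\pm^r-\nabla^r)g$ is a sum of $r$ arrays of this kind.

Since $\binom kr\le\rho^{-k}(\rho^{-1}-1)^{-r}$, we have $\sum_k\rho^k\{k\binom kr\}^{1/2}\le\Lambda^r$. Summing over $k$ and using (S.3) and (S.8), we obtain for $g\in\{u,f\}$

$$\|\nabla^rg\|,\ \|\nabla_\pm^rg\|\le\Lambda^r\sqrt{r!},\qquad\|C(\nabla^r_\pm-\nabla^r)g\|\le\lambda\Lambda^r\sqrt{r!}.$$

By (S.7) and the self-adjointness of $C$,

$$\mathbb E\langle\nabla^ru,C\nabla^rf\rangle=\mathbb E\langle C(\nabla^r-\nabla_+^r)u,\nabla^rf\rangle+\mathbb E\langle\nabla_+^ru,C(\nabla^r-\nabla^r_-)f\rangle .$$

This is at most $r!\,\Lambda^r\lambda$ in absolute value.

It remains to identify the left side. Entry $\mathbf n$ of $\nabla^ru$ equals $\sum_S\mathbb E[u\varphi_{\mathbf n}\varphi_S]\varphi_S$, summed over sets $S$ disjoint from $\mathbf n$. The inner product of $\varphi_S$ with entry $\mathbf n'$ of $\nabla^rf$ is $\mathbb E[f\varphi_{\mathbf n'}\varphi_S]$ if $S$ is disjoint from $\mathbf n'$, and zero otherwise. A set $S$ of size $k-r$ has $(k-r)!$ orderings, so

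$$\mathbb E\langle\nabla^ru,C\nabla^rf\rangle=\sum_{k\ge r}\frac{k!}{(k-r)!}\langle u_k,(C\otimes I)f_k\rangle .$$

Dividing by $r!$ proves (S.5).

**Step 3. The coupling gives diffuse maps.** Define $U_k$ from $H_k$ to the square-integrable functions of $J$ by

$$U_kx=\mathbb E\Big[\frac1{\sqrt{k!}}\sum_{\mathbf n\ \rm distinct}x(\mathbf n)\psi_{\mathbf n}\ \Big|\ J\Big].$$

By Cauchy–Schwarz over the orderings of each set, the polynomial inside the expectation has norm at most $\|x\|$. Thus $\|U_k\|\le1$. Since $\mathbb E[f\varphi_{\mathbf n}]=\rho^k\mathbb E[v_J\psi_{\mathbf n}]$,

$$f_k=\rho^kU_k^*v_J.\tag{S.9}$$

We claim that $U_k$ is $(2\beta)^k\sigma^{1/4}$-diffuse for $k\ge1$. We need a form of Bonami's lemma: a multilinear polynomial $g$ of degree at most $k$ in the $\psi_n$ satisfies

$$\mathbb Eg^4\le(16\beta^2)^k(\mathbb Eg^2)^2.$$

To verify it, write $g=\psi_ng_1+g_0$ with $g_0,g_1$ free of $\psi_n$. Using $\mathbb E\psi_n^4\le\beta^2$, $|\mathbb E\psi_n^3|\le\beta$ and $4\beta|g_1^3g_0|\le2\beta^2g_1^4+2g_1^2g_0^2$, we get

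$$\mathbb Eg^4\le3\beta^2\,\mathbb Eg_1^4+8\,\mathbb Eg_1^2g_0^2+\mathbb Eg_0^4.$$

Cauchy–Schwarz and induction on the number of variables give the bound.

Now suppose that $x=\Pi_{i,n}x$. The polynomial in the definition of $U_kx$ is then $\psi_ng(Z_{-n})$, where $g$ has degree $k-1$ and $\|g\|\le\|x\|$. Lemma S.1(b), with $|\psi_n|\le\beta$ and $\mathbb Ec_n^2\le\sigma$, gives

$$\|U_kx\|^2\le\mathbb E\big[g^2\,\mathbb E[\psi_n\mid J,Z_{-n}]^2\big]\le2\beta^2\,\mathbb E[g^2c_n]\le2\beta^2(4\beta)^{k-1}\sqrt\sigma\,\|x\|^2.$$

Since $\beta\ge1$, the claim follows.

**Step 4. Operators that remove the fluctuations of $f$.** Fix $t>0$, and work on $H_k$. For a nonempty set of positions $T\subseteq[k]$, let $Q_T$ act as $U_{|T|}^*U_{|T|}$ on the positions in $T$ and as the identity on the others. The order of the positions is irrelevant, because $U_{|T|}$ is invariant under permuting them. Define

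$$B_S=\Big(I+t\sum_{\emptyset\ne T\subseteq S}Q_T\Big)^{-1},\qquad C_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}B_T .$$

These operators are self-adjoint and act only on the positions in $S$. We have $B_\emptyset=I$, $\|B_S\|\le1$ and $B_S=\sum_{T\subseteq S}C_T$. We need two further properties.

First, for $k\ge1$ we have $Q_{[k]}\preceq\sum_{T\neq\emptyset}Q_T$. Hence

$$\|B_{[k]}U_k^*\|^2=\|B_{[k]}Q_{[k]}B_{[k]}\|\le\sup_{a\ge0}\frac a{(1+ta)^2}=\frac1{4t}.$$

By (S.9),

$$\|B_{[k]}f_k\|\le\frac{\rho^k}{2\sqrt t}\qquad(k\ge1).\tag{S.10}$$

Second, let $i\in[r]$ and $S\subseteq[r]\setminus\{i\}$. Then $B_S$ commutes with $\Pi_{i,n}$, and the resolvent identity gives

$$(B_{S\cup\{i\}}-B_S)\Pi_{i,n}=-tB_{S\cup\{i\}}\sum_{T\subseteq S}Q_{T\cup\{i\}}\Pi_{i,n}B_S .$$

By Step 3, this has norm at most $t2^r(2\beta)^r\sigma^{1/4}$. The operator $C_{[r]}$ is a signed sum of the $2^{r-1}$ differences $B_{S\cup\{i\}}-B_S$. Therefore

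$$C_{[r]}\ \text{ is }\ t(8\beta)^r\sigma^{1/4}\text{-diffuse on }H_r.\tag{S.11}$$

**Step 5. Analytic continuation.** For complex $z$, define the polynomial

$$\Psi(z)=\sum_{k=0}^N\ \sum_{S\subseteq[k]}z^{|S|}(1-z)^{k-|S|}\langle u_k,B_Sf_k\rangle .$$

On the filled ellipse $\mathcal E=\{z:|z|+|1-z|\le1/\rho\}$,

$$|\Psi(z)|\le\sum_k\rho^{-k}\rho^{2k}\le\frac1{1-\rho}.$$

At $z=1$ only the sets $S=[k]$ contribute, so (S.10) gives

$$|\Psi(1)-\langle\mathbb Eu,\mathbb Ef\rangle|\le\Lambda/\sqrt t.\tag{S.12}$$

Substituting $B_S=\sum_{T\subseteq S}C_T$ shows that

$$\sum_{S\subseteq[k]}z^{|S|}(1-z)^{k-|S|}B_S=\sum_{T\subseteq[k]}z^{|T|}C_T.$$

Since $u_k$ and $f_k$ are symmetric, the coefficient of $z^r$ in $\Psi$ is

$$\sum_{k\ge r}\binom kr\langle u_k,(C_{[r]}\otimes I)f_k\rangle .$$

This is zero for $r=0$, by (S.4). For $r\ge1$ it is at most $\Lambda^rt\sigma^{1/4}$ in absolute value, by (S.5) and (S.11). Hence $|\Psi(z)|\le t\sigma^{1/4}$ on a disk $|z|\le\delta$, where $\delta\in(0,1/2]$ depends only on $(b,\varepsilon)$. We take $\delta$ small enough that the disk lies in the interior of $\mathcal E$.

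The point $1$ lies in the open region between this disk and the boundary of $\mathcal E$. Consider the harmonic function on that region which equals one on the circle and zero on the ellipse. Its value $\omega$ at $1$ lies in $(0,1)$ and depends only on $(b,\varepsilon)$. The maximum principle for the subharmonic function $\log|\Psi|$ gives

$$|\Psi(1)|\le(t\sigma^{1/4})^\omega(1-\rho)^{-(1-\omega)}.$$

Take $t=\sigma^{-1/8}$. Together with (S.12), this yields

$$|\langle\mathbb Eu,\mathbb Ef\rangle|\le\Lambda(\sigma^{\omega/8}+\sigma^{1/16}).$$

By (S.2), $s\le\Delta_\varepsilon+\Lambda\sigma^c$ with $c=\min(\omega/8,1/16)$. ∎

### A.4 All-or-none and status quo effects

**Proof of Theorem 2.** For $\overline Y(\mathbf 1)$ under the Bernoulli$(p)$ design, $\Delta_\varepsilon=\Delta((1-\varepsilon)p)$.

(a) If $p<p^*$, then $\Gamma_0\not\to0$, so $R(p)\not\to0$. If $p>p^*$, then group positivity holds at some $p_0<p$. By Theorem 1, this forces $\Delta(p_0)\to0$ and $\sigma\to0$. The upper bound with $\varepsilon=1-p_0/p$ gives $\Phi\to0$ at $p$. Proposition 1 then gives both consistency and group positivity at $p$. The claims for $\tau_0^{\rm sq}$ follow because $\overline Y(W)$ is observed. Exchanging treatment and control gives the remaining claims.

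(b) Sufficiency follows from (a). For necessity, set $Y_m(\mathbf 0)=0$ for all $m$, or $Y_m(\mathbf 1)=0$ for all $m$. The intervention sets are nonempty, so this leaves the other arm unrestricted, and the lower bound of Proposition 1 applies to it.

(c) Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. Generate the completely randomized design by treating the $N^t$ units with the smallest $U_n$. Generate the Bernoulli$(p_1)$ design by treating the units with $U_n\le p_1$.

If $p^*<p_1<p$, the first treated set contains the second with probability tending to one. Then $\Phi$ under complete randomization is at most its Bernoulli$(p_1)$ value plus $o(1)$. If $p<p_1<p^*$, the containment is reversed. Then $\Gamma_0$ under complete randomization is at least its Bernoulli$(p_1)$ value minus $o(1)$. The arguments for (a) and (b) now apply.

(d) If $\sigma\not\to0$, group positivity fails at every $p$, by Theorem 1. Suppose that $\sigma\to0$. Group positivity at $p$ implies $\Delta(p)\to0$. Conversely, $\Delta(p)\to0$ implies group positivity at every larger probability, again by Theorem 1. This gives the formula for $p^*$.

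For $p\in[b,1-b]$,

$$0\le\sqrt{R(p)}-\Delta(p)\le\Delta((1-\varepsilon)p)-\Delta(p)+\Lambda\sigma^c.$$

The function $\Delta(\cdot)$ is nonincreasing with values in $[0,1]$. By a change of variables, $\Delta((1-\varepsilon)p)-\Delta(p)$ has integral at most $\varepsilon/(1-\varepsilon)$ over $(0,1)$. The integral in the theorem therefore has limit superior at most $2b+\varepsilon/(1-\varepsilon)$. Let $b$ and $\varepsilon$ tend to zero. ∎

### A.5 The $+K$ estimand

**Proof of Theorem 3.** Let $\theta_q$ be the average outcome when units are treated independently with probability $q$. All error terms below are uniform over the potential outcomes. We have $\sum_n\sigma_n\le d$. Since $\sigma\ge1/N$, we also have $d/\sqrt N\to0$.

*Reduction to $\theta_q$.* Use the uniform variables of Section A.4. Let $W^{\rm CR}$ and $W^{+K}$ treat the $N^t$ and the $N^t+K$ units with the smallest values. Let $\widetilde W$ and $\widetilde W^{(q)}$ treat the units with $U_n\le p$ and with $U_n\le q$.

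Let $S=\sum_n\widetilde W_n$. Given $S$ and either one of $W^{\rm CR}$ and $\widetilde W$, these two vectors differ at a given coordinate with probability at most $|S-N^t|/\min(N^t,N-N^t)$. Suppose that a random outcome unit $m$ is chosen using only one of the two vectors and independent randomness. Then

$$P(W^{\rm CR}_{\mathcal N_m}\ne\widetilde W_{\mathcal N_m})=O(d/\sqrt N)=o(1).\tag{S.13}$$

Similarly, $\mathbb E|\overline Y(W^{+K})-\overline Y(\widetilde W^{(q)})|=O(d/\sqrt N)$. At most a fraction $d\sigma$ of the pairs of outcome units have overlapping intervention sets, so $\operatorname{Var}\overline Y(\widetilde W^{(q)})\le d\sigma$. Since $\overline Y^{+K}=\mathbb E[\overline Y(W^{+K})\mid W^{\rm CR}]$, it follows that $\mathbb E|\overline Y^{+K}-\theta_q|\to0$. All quantities are bounded and $\overline Y(W^{\rm CR})$ is observed. Thus $\tau^{+K}$ is estimable if and only if $\theta_q$ is.

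*Necessity.* If $\theta_q$ is estimable, its deficit under complete randomization tends to zero, by Proposition 1. Couple $J$ to $W^{\rm CR}$ by Lemma S.1(a), conditionally independently of $\widetilde W$. By (S.13), $J\in O(\widetilde W)$ with probability tending to one. Uniformly in $F$,

$$\mu(F)\le P(J\in F)+o(1)\le P\{F\cap O(\widetilde W)\neq\emptyset\}+o(1).$$

Hence $\Delta(p,q)\to0$, so $q\le q^*$.

*Sufficiency.* Choose $q'>q$ with $\Delta(p,q')\to0$. In this proof let $\rho^2=(q-p)/(q'-p)$. Take the coupling $(J,W^{(0)})$ of Lemma S.1 for the intervention with probability $q'$, where $W^{(0)}$ is Bernoulli$(p)$. Let $m(J)$ be the outcome unit of $J$, and give the dummy cell outcome zero.

Obtain $W^{(1)}$ from $W^{(0)}$, and then $\widetilde W$ from $W^{(1)}$, by keeping each entry with probability $\rho$ and otherwise redrawing it from Bernoulli$(p)$. Let $T$ be the self-adjoint Markov operator of one such step. By hypercontractivity (O'Donnell, 2014, Chapter 10), there is $r\in(1,2)$, depending only on $(p,\rho)$, such that $\|Tg\|_2\le\|g\|_r$ for all $g$. With $a=2/r-1>0$, this gives

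$$\|Tg\|_2^2\le\|g\|_1^{1+a}\qquad\text{whenever }|g|\le1.\tag{S.14}$$

Let $g_m(w)=P\{m(J)=m\mid W^{(0)}=w\}$, and consider

$$\widehat\theta=\mathbb E[Y_{m(J)}(\widetilde W)\mid\widetilde W]=\sum_m(T^2g_m)(\widetilde W)\,Y_m(\widetilde W).$$

Two steps turn a Bernoulli$(q')$ entry into a Bernoulli$(q)$ entry. Therefore $|\mathbb E\widehat\theta-\theta_q|\le\Delta(p,q')$.

To bound the variance, put $G=\sum_m(Tg_m)(TY_m)$. Then $\widehat\theta=(TG)(\widetilde W)+\mathbb E[\Xi\mid\widetilde W]$, where

$$\Xi=\sum_m(Tg_m)(W^{(1)})\{Y_m(\widetilde W)-(TY_m)(W^{(1)})\}.$$

Given $W^{(1)}$, the terms in braces have mean zero and variance at most one. They are independent when their intervention sets are disjoint. By (S.14),

$$\mathbb E\,\Xi^2\le\sum_n\Big\|T\sum_{m\in\mathcal M_n}g_m\Big\|_2^2\le\sum_n\sigma_n^{1+a}\le d\sigma^a .$$

For the other term, now let $D_ng=\mathbb E_n[\chi_ng]$ on the Bernoulli$(p)$ space, and let $\beta=\max|\chi_n|$. Lemma S.1(b) gives

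$$\sum_m\|D_ng_m\|_1\le\mathbb E\big|\mathbb E[\chi_n(W^{(0)}_n)\mid J,W^{(0)}_{-n}]\big|\le2\beta\sigma_n.$$

Since $D_nT=\rho TD_n$, the same bound holds with $Tg_m$ in place of $g_m$. For $m\notin\mathcal M_n$, the factor $TY_m$ does not depend on coordinate $n$, so these terms contribute at most $2\beta\sigma_n$ to $\|D_nG\|_1$. The terms with $m\in\mathcal M_n$ contribute at most $\beta\sigma_n$. Also $|D_nG|\le1$. The Efron–Stein inequality and (S.14) give

$$\operatorname{Var}(TG)\le\sum_n\|TD_nG\|_2^2\le(3\beta)^{1+a}d\sigma^a.$$

Thus $\widehat\theta$ is consistent for $\theta_q$.

Finally, given the actual assignment $W^{\rm CR}$, simulate $\widetilde W$ from its conditional law in the reduction above. Report $\sum_m(T^2g_m)(\widetilde W)\,Y_m(W^{\rm CR})$. This estimator is bounded, and by (S.13) it differs from $\widehat\theta$ by $o(1)$ in mean absolute value. ∎

### A.6 The two illustrations

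**Proof of Proposition 2.** Let $d\to\infty$, $L=d/\alpha$ and $B=\lceil e^{\alpha^4L/4}\rceil$. Take $B$ disjoint blocks of $L$ intervention units. For each $d$-subset of each block, create an outcome unit of type I with that intervention set. Add equally many outcome units of type II, each with a single intervention unit of its own. Then $\sigma\le1/B\to0$.

For $p>\alpha$, each type has a fully treated member with probability tending to one. By Special Case 1, the deficit within each type tends to zero. The overall deficit is at most the larger of the two, so $p^*\le\alpha$ by Theorem 2(d).

Set $Y_m(\mathbf 1)=1$ for type I, and set all other potential outcomes to zero. If $S_i$ units are treated in block $i$, the IPW estimator is

$$\frac1{2B}\sum_{i=1}^B\frac{\binom{S_i}d}{\binom Ld\,p^d}.$$

Let $t=p+\alpha^2/2$. By Hoeffding's inequality, some $S_i$ exceeds $tL$ with probability at most $Be^{-\alpha^4L/2}\to0$. The terms with $S_i\le tL$ have total expectation

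$$\tfrac12P\{d+\operatorname{Bin}(L-d,p)\le tL\}.$$

This tends to zero, because $d+\operatorname{Bin}(L-d,p)$ has mean $\{p+\alpha(1-p)\}L\ge(p+\alpha^2)L$. So the IPW estimator tends to zero in probability. The Hájek denominator for the treated arm tends to $1/2$ because of the type II units, so the Hájek estimator also tends to zero. ∎

**Proof of Proposition 3.** Let $k\to\infty$ through multiples of $8$, and index the units by the subsets $x\subseteq[k]$. Draw $z\subseteq[k]$ uniformly, and treat $x$ if and only if $|x\cap z|=k/8$.

The two-family forbidden intersection theorem of Frankl and Rödl (1987) gives a constant $\eta>0$ with the following property. If $|x\cap z|\ne k/8$ for all $x\in F$ and $z\in G$, then $|F||G|\le(4-\eta)^k$. Taking $G$ to be the set of $z$ that miss $F$, we get

$$\mu(F)\,P\{F\cap O(W)=\emptyset\}\le(1-\eta/4)^k.$$

Split any group of non-vanishing share into $k$ nearly equal parts. With probability tending to one, every part contains a treated unit. All these units are blanked with probability at most $\varepsilon^k$. Hence $\Gamma_\varepsilon\to0$.

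For the lower bound, reveal $z$ to the analyst. Let $g=(g_0,\dots,g_k)$ be standard Gaussian, and put

$$y_x=g_0+k^{-1/2}\sum_{i\in x}g_i.$$

Consider the direction that adds $1$ to $g_0$ and subtracts $8/\sqrt k$ from each $g_i$ with $i\in z$. Its squared length is at most $65$. It leaves every treated outcome unchanged, and it changes the population mean by $1-4|z|/k$. Given $z$, the component of $g$ in this direction is independent of the data. The Bayes risk is therefore at least

$$\mathbb E(1-4|z|/k)^2/65\ge1/65.$$

Each $y_x$ has variance at most $2$. So there is a constant $A$, not depending on $k$, such that truncating all the $y_x$ to $[-A,A]$ changes their mean by at most $1/(2\sqrt{65})$ in $L^2$. The truncated data are a function of the original data. Every estimator of the truncated mean thus has Bayes root mean squared error at least $1/(2\sqrt{65})$. Let $Y_x(\mathbf 1)$ be the truncated value divided by $A$, and let $Y_x(\mathbf 0)=0$. Then $R\ge1/(260A^2)$ for every $k$. ∎
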